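\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rann}{\rho_{\mathrm{ann}}}
\newcommand{\rpl}{\rho_{\mathrm{pl}}}

\begin{document}
\mainmatter

\title{Asymmetric LSH, Collision Exponents\\ and the Annulus Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymmetric LSH, Collision Exponents and the Annulus Problem}
\institute{}
\maketitle

\begin{abstract}
We determine all the exponents that the collision probability of an asymmetric hashing scheme can have, as a function of distance, on high-dimensional spheres, Hamming cubes and $\ell_p$ spaces with $1\le p\le 2$. This settles the questions of Aum\"uller, Christiani, Pagh and Silvestri on optimal hashing for annuli and for step functions. We also determine which positive functions, and which polynomials, of the inner product are exactly proportional to a collision probability.
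\keywords{Asymmetric LSH, Distance-Sensitive Hashing, Max Norm, Annulus Search}
\end{abstract}

\section{Introduction}

A hashing scheme is useful in search and estimation through one function: the probability that two points collide, given their distance. Near neighbor search needs this function to fall quickly \cite{IM98,Cha02}. Other tasks need it to rise, to peak at a chosen distance, or to stay flat before it falls. One would therefore like to know which functions occur.

Such shapes become available when the two points are hashed by different functions. Neyshabur, Makarychev and Srebro \cite{NMS14} showed that, up to scaling and an \emph{additive shift}, asymmetric schemes are described by a single Hilbert space factorization, the max-norm. A shift is harmless for estimating similarities, but in search it makes unwanted points collide with the query. The theory without a shift was begun by Aum\"uller, Christiani, Pagh and Silvestri \cite{ACPS18}, under the name distance-sensitive hashing. They asked for a characterization of the achievable collision probability functions, and especially of their extremal properties. They singled out two cases. Is the product of an LSH and an anti-LSH optimal for the annulus problem? How fast can a collision probability fall after a plateau?

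Our exact constructions use the max-norm. In section~\ref{s:kernels} we recall the theorem of \cite{NMS14} and use it multiplicatively, to cancel unwanted factors in a collision probability. In section~\ref{s:dsh} this lets us remove the shift and realize prescribed functions exactly, up to scale (Theorem~\ref{thm:shape}). For lower bounds we factor the collision probability and use the fact that its factors are nonnegative.

The main result is Theorem~\ref{thm:main} in section~\ref{s:exp}. In the variable $s=(1-t)/(1+t)$, where $t$ is the inner product, the achievable exponents are exactly the infima of functions $\alpha s+\beta/s$ with $\alpha,\beta\ge0$. Both questions are then answered with matching bounds (Theorem~\ref{thm:opt}): the product construction is optimal for every annulus, and a plateau raises the usual LSH exponent $1/\kappa$ to $2\kappa/(1+\kappa^2)$. Appendix~\ref{s:lp} transfers these results to $\ell_p$.

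\section{Co-Clustering and Collision Probabilities}
\label{s:kernels}

We begin with arbitrary finite sets $S$ and $T$, and bring in the geometry later. All logarithms are natural.

\subsection{Collision Kernels}

A \emph{scheme} is a random co-clustering, that is, a random pair of maps $h:S\to\Gamma$ and $g:T\to\Gamma$ into a countable alphabet. Its \emph{collision kernel} is the matrix $\PP[h(x)=g(y)]$. The collision kernels form the convex hull of finitely many $0/1$ matrices. They are therefore closed under mixtures, and each one comes from a scheme with finitely many outcomes and labels. They include the constants in $[0,1]$. They are also closed under entrywise products, as one sees by concatenating the labels of independent schemes.

\subsection{The Max-Norm and Filters}

The max-norm $\norm{Z}_{\max}$ of a real matrix is the least $r$ for which we can write $Z(x,y)=\inner{u_x,v_y}$ in a Hilbert space with $\norm{u_x}^2,\norm{v_y}^2\le r$. Building on Krivine's rounding \cite{Kri77,AN06}, Theorem~2 of \cite{NMS14} shows that whenever $\norm{Z}_{\max}\le 1/1.79$, there are random signs with $Z(x,y)=\EE[h(x)g(y)]$. We only need the following consequence.

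\begin{clm}[\cite{NMS14}]\label{c:nms}
If $\norm{Z}_{\max}\le 1/2$, then $(1+Z)/2$ is a collision kernel.
\end{clm}

The entries of these kernels are at least $1/4$. Small collision probabilities come instead from filters, where a point is labeled by the first of a sequence of random tests that it passes, as in MinHash \cite{Bro97} and spherical LSH \cite{AR15}. That rule introduces a denominator, which Claim~\ref{c:nms} cancels exactly.

\begin{clm}\label{c:filter}
Let $a_x$ ($x\in S$) and $b_y$ ($y\in T$) be jointly distributed random variables in $[0,1]$, and let $R(x,y)=\EE[a_xb_y]$. Then $R$ is a collision kernel. If $\EE a_x=\EE b_y=q>0$ for all $x$ and $y$, then so is $R/(4q)$.
\end{clm}
\begin{proof}
Draw $(a,b)$. Using independent coins, accept each $x\in S$ with probability $a_x$ and each $y\in T$ with probability $b_y$. Label the accepted points $0$, the other points of $S$ by $1$, and the other points of $T$ by $2$. The kernel is $R$.

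For the second statement, repeat this experiment independently and label each point by the first round in which it is accepted. The kernel is $R/(2q-R)=w/(2-w)$, where $w=R/q$. Since $\EE a_x^2,\EE b_y^2\le q$, we have $\norm{w}_{\max}\le1$. Claim~\ref{c:nms} with $Z=-w/2$ shows that $(2-w)/4$ is a collision kernel. The product of the two kernels is $w/4$. \qed
\end{proof}

\section{Distance-Sensitive Hashing Schemes}
\label{s:dsh}

A continuous $f:[-1,1]\to[0,1]$ is a \emph{collision probability function} ({\bf CPF}) \emph{for the sphere} if $f(\inner{x,y})$ is a collision kernel on every finite set $S=T$ of unit vectors, in every dimension. It is a \emph{CPF for the cube} if $f(\inner{x,y}/d)$ is a collision kernel on $\{\pm1\}^d$ for every $d$. A CPF for the sphere is one for the cube, so we give constructions on the sphere and prove lower bounds on the cube. Both classes are closed under products, under finite mixtures, and under the reflection $t\mapsto-t$ (replace $g(y)$ by $g(-y)$).

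For symmetric schemes, Chierichetti and Kumar \cite{CK15} characterized the transformations that preserve collision probabilities in terms of power series with nonnegative coefficients. For asymmetric schemes, \cite{ACPS18} realizes multiples of certain polynomials on the cube, under a restriction on their complex roots. On the sphere it realizes compositions of an LSH collision probability with a polynomial. We now look for conditions that are both necessary and sufficient.

\subsection{Correlated Inputs}

Let $W$ be the Banach algebra of real power series $\phi(t)=\sum_k\phi_kt^k$ with $\norm{\phi}_W=\sum_k|\phi_k|<\infty$. Let $N_t$ be the $2\times2$ matrix $N_t(x,y)=(1+txy)/2$, indexed by $\{\pm1\}$. We call $F$ a \emph{profile} if
\begin{equation}\label{eq:profile}
F(t)=\inner{a,(I_\Omega\otimes N_t^{\otimes d})\,b}
\end{equation}
for some $d$, some finite set $\Omega$, and \emph{nonnegative} Euclidean unit vectors $a,b$ indexed by $\Omega\times\{\pm1\}^d$. A profile is either identically zero or positive on $(-1,1)$.

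Given any scheme on $\{\pm1\}^d$, let $\hat f(t)$ be its collision probability on a random $t$-correlated pair, that is, on a pair with law $2^{-d}N_t^{\otimes d}$. This average is the one considered in \cite{OWZ14,ACPS18}. It inherits a nonnegative factorization from the scheme.

\begin{clm}\label{c:profile}
The function $\hat f$ is a profile. Every profile satisfies $\norm{F}_W\le1$. Every CPF for the cube is a pointwise limit of profiles.
\end{clm}
\begin{proof}
Let $\omega=(h,g,\gamma)$ range over the outcomes of the scheme and the labels. Put
$$
a(\omega,x)=\sqrt{2^{-d}\PP[h,g]}\;1_{h(x)=\gamma},\qquad
b(\omega,y)=\sqrt{2^{-d}\PP[h,g]}\;1_{g(y)=\gamma}.
$$
These are unit vectors, and \eqref{eq:profile} equals $\hat f$. Next, the characters of the cube give an orthonormal eigenbasis of $I_\Omega\otimes N_t^{\otimes d}$ that does not depend on $t$, with eigenvalues $t^k$. The bound on $\norm{F}_W$ follows by Cauchy--Schwarz. Finally, a CPF $f$ gives in dimension $d$ the profile $\hat f(t)=\EE f(\inner{x,y}/d)$, which tends to $f(t)$ by the law of large numbers. \qed
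\end{proof}

\subsection{Removing the Shift}

For $\phi\in W$, Krivine's vectors $\bigoplus_k\sqrt{|\phi_k|}\,x^{\otimes k}$ and $\bigoplus_k\mathrm{sign}(\phi_k)\sqrt{|\phi_k|}\,y^{\otimes k}$ show that $\phi(\inner{x,y})$ has max-norm at most $\norm{\phi}_W$. By Claim~\ref{c:nms},
\begin{equation}\label{eq:shift}
\tfrac12+\phi\ \text{ is a CPF for the sphere whenever }\ \norm{\phi}_W\le\tfrac14 .
\end{equation}
Positivity of the function is enough to dispense with the shift.

\begin{theorem}\label{thm:shape}
Let $f:[-1,1]\to\RR$ be continuous and not identically zero.
\begin{itemize}
\item If a positive multiple of $f$ is a CPF for the cube, then $f\in W$ and $f>0$ on $(-1,1)$.
\item If $f=(1-t)^j(1+t)^k\phi$, where $j,k\ge0$ are integers and $\phi\in W$ is positive on $[-1,1]$, then a positive multiple of $f$ is a CPF for the sphere.
\end{itemize}
\end{theorem}
\begin{proof}
For the first statement, we may assume that $f$ is itself a CPF. The profiles that converge to $f$ have a subsequence that converges coefficientwise to some $\phi$ with $\norm{\phi}_W\le1$. Then $f=\phi$ on $(-1,1)$, and by continuity on $[-1,1]$. Positivity is shown in Lemma~\ref{l:lower} below, whose proof is independent of this theorem.

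For the second statement, call a function \emph{realizable} if a positive multiple of it is a CPF for the sphere. Realizable functions are closed under nonnegative linear combinations, products and reflection. We enlarge the supply in three steps.

\emph{Step 1: $e^\phi$ is realizable for every $\phi\in W$.} For a large integer $m$ we have $\norm{e^{\phi/m}-1}_W\le1/2$. Then $e^{\phi/m}/2$ is a CPF by \eqref{eq:shift}, and so is its $m$-th power.

\emph{Step 2: $1-t$ and $1+t$ are realizable.} We use a planar version of the filter in the Kochen--Specker model of a qubit \cite{KS67}. Let $G$ be a standard Gaussian vector, let $\theta$ be an independent uniform angle, and put
$$
a_x=\max\{0,\cos(\theta-\inner{G,x})\},\qquad b_y=1_{\cos(\theta-\inner{G,y})<0}.
$$
If the angles $\inner{G,x}$ and $\inner{G,y}$ are at distance $\delta\in[0,\pi]$ on the circle, then
$$
\EE_\theta[a_xb_y]=\frac1{2\pi}\int_{\pi/2}^{\pi/2+\delta}\cos(\theta-\delta)\,d\theta=\frac{1-\cos\delta}{2\pi}.
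$$
For $t=\inner{x,y}$ we have $\EE\cos\inner{G,x-y}=e^{t-1}$, so $1-e^{t-1}$ is realizable by Claim~\ref{c:filter}. The quotient $(1-t)/(1-e^{t-1})$ is holomorphic and zero-free in the disc $|t-1|<2\pi$, and is positive for real $t$. It therefore equals $e^\phi$ with $\phi\in W$. By Step~1 the product $1-t$ is realizable, and hence so is its reflection.

\emph{Step 3: every $\phi\in W$ that is positive on $[-1,1]$ is realizable.} By a theorem of Bernstein (see \cite{PR00}), a polynomial that is positive on $[-1,1]$ is a nonnegative combination of products $(1-t)^j(1+t)^k$. Such a polynomial is realizable by Step~2. In general, let $\phi\ge4\delta>0$ on $[-1,1]$, and let $r$ be a tail of the series $\phi$ with $\norm{r}_W\le\delta$. The polynomial $\phi-r-2\delta$ is at least $\delta$ on $[-1,1]$, and $2\delta+r$ is realizable by \eqref{eq:shift}. Their sum is $\phi$.

Steps 2 and 3 together give the statement. \qed
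\end{proof}

Thus, on the sphere and on the cube alike, a function that is positive on $[-1,1]$ is proportional to a CPF exactly when it lies in $W$. A nonzero polynomial is a positive multiple of a CPF exactly when it is positive on $(-1,1)$.

\subsection{Exponential CPFs}

Theorem~\ref{thm:shape} does not control the scale. For one family we can keep the scale fixed while the function becomes arbitrarily steep. Put
$$
s(t)=\frac{1-t}{1+t},\qquad s_\lambda(t)=s(\lambda t)\quad(0<\lambda<1).
$$
The map $s$ is a decreasing bijection from $(-1,1)$ to $(0,\infty)$, and $s(-t)=1/s(t)$. The next claim is an exact counterpart of the asymptotic estimates for spherical LSH \cite{AR15} and anti-LSH \cite{ACPS18}.

\begin{clm}\label{c:exp}
For every $0<\lambda<1$ there is $c_\lambda\in(0,1]$ such that, for all $\alpha,\beta\ge0$, the function $c_\lambda\exp(-\alpha s_\lambda-\beta/s_\lambda)$ is a CPF for the sphere.
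\end{clm}
\begin{proof}
Let $G$ be a standard Gaussian vector, $\sigma^2=1/\lambda-1$ and $m=\sqrt{2\alpha/\lambda}$. Take $a_x=b_x=\exp(-(\inner{G,x}-m)^2/(2\sigma^2))$. Convolving Gaussian densities gives
$$
q=\EE a_x=\sqrt{1-\lambda}\,e^{-\alpha},\qquad
\EE[a_xb_y]=\frac{1-\lambda}{\sqrt{1-\lambda^2t^2}}\,e^{-2\alpha/(1+\lambda t)},
$$
where $t=\inner{x,y}$. By Claim~\ref{c:filter},
$$
\frac{\sqrt{1-\lambda}}{4\sqrt{1-\lambda^2t^2}}\;e^{-\alpha s_\lambda(t)}
$$
is a CPF. By Theorem~\ref{thm:shape}, so is a positive multiple of $\sqrt{1-\lambda^2t^2}$. Their product is $c\,e^{-\alpha s_\lambda}$, where $c$ depends only on $\lambda$. Reflection gives $c\,e^{-\beta/s_\lambda}$, and we take $c_\lambda=c^2$. \qed
\end{proof}

\section{Collision Exponents, Annuli and Plateaus}
\label{s:exp}

In search, the wanted points should collide with the query with probability at least $P_1$, and the unwanted points with probability at most $P_2$. A database of $n$ points then needs about $n^\rho$ hash tables, where
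$$
\rho=\frac{\log(1/P_1)}{\log(1/P_2)} .
$$
The relevant object is thus $\log(1/f)$, up to a positive factor. We call $\psi:(0,\infty)\to[0,\infty)$ a {\bf collision exponent} if there are CPFs $f_L$ with
$$
f_L(t)=\exp\bigl(-L\,\psi(s(t))+o(L)\bigr)\qquad\text{as }L\to\infty,\text{ for each }t\in(-1,1).
$$
From now on we freely regard functions of $t\in(-1,1)$ as functions of $s$.

\subsection{The Cone $\KK$}

Let $\KK$ be the set of functions $\psi:(0,\infty)\to[0,\infty)$ such that \emph{$s\,\psi(s)$ is a concave function of $s^2$}. It is a convex cone of continuous functions and contains the nonnegative constants. It is closed under infima of nonempty families, under finite pointwise limits, and under rescaling of the variable $s$.

\begin{clm}\label{c:cone}
If $\psi\in\KK$ and $s_0>0$, there are $\alpha,\beta\ge0$ such that $\psi(s)\le\alpha s+\beta/s$ for all $s$, with equality at $s_0$. Hence $\KK$ consists exactly of the infima of nonempty families of such functions, and every $\psi\in\KK$ satisfies
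\begin{equation}\label{eq:two}
\psi(s)\le\max\{s/s_0,\;s_0/s\}\,\psi(s_0).
\end{equation}
\end{clm}
\begin{proof}
The concave function $v\mapsto\sqrt v\,\psi(\sqrt v)$ has a supporting line $\alpha v+\beta$ at $s_0^2$. This line is nonnegative on $(0,\infty)$, so $\alpha,\beta\ge0$. The other statements follow, since each function $\alpha s+\beta/s$ lies in $\KK$ and satisfies \eqref{eq:two}. \qed
\end{proof}

\subsection{A Tight Characterization}

Products and mixtures of the CPFs in Claim~\ref{c:exp} produce sums and minima of exponents. No scheme produces anything else.

\begin{theorem}\label{thm:main}
For the sphere and for the cube, the set of collision exponents is exactly $\KK$. More precisely:
\begin{enumerate}
\item[(i)] If $f$ is a CPF for the cube, or the function $\hat f$ of a scheme on $\{\pm1\}^d$ for any $d$, and $f\not\equiv0$, then $\log(1/f)\in\KK$.
\item[(ii)] For every $\psi\in\KK$ there are CPFs $f_L$ for the sphere such that $L^{-1}\log(1/f_L)$ tends to $\psi$, uniformly on compact subsets of $(-1,1)$.
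\end{enumerate}
\end{theorem}

Part (i) holds in every dimension, with no error term. The earlier lower bounds for asymmetric schemes \cite{ACPS18,Chr19} compare $\hat f(t)$ with $\hat f(0)$, and are the cases of \eqref{eq:two} in which one of the two points is $1$. They extend to asymmetric schemes a line of lower bounds for LSH that includes \cite{OWZ14}. Concavity is a condition on \emph{three} points, and this is what the questions of \cite{ACPS18} require. In the next theorem, $s_i=s(t_i)$.

\begin{theorem}\label{thm:opt}
The following statements hold for the sphere and for the cube.
\begin{enumerate}
\item[(a)] \emph{Annuli.} Let $1>t_1>t_2\ge t_3>t_4>-1$. Consider all CPFs $f$ and numbers $0<P_2<P_1<1$ with $f\ge P_1$ on $[t_3,t_2]$ and $f\le P_2$ outside $(t_4,t_1)$. The infimum of $\rho$ is
$$
\rann=\max_{i\in\{2,3\}}\frac{s_i+s_1s_4/s_i}{s_1+s_4}.
$$
It is approached by products of one increasing and one decreasing CPF.
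\item[(b)] \emph{Plateaus.} Let $1>t_1>t_2>-1$, $\kappa=s_2/s_1$ and
$$
\rpl=\frac{2\kappa}{1+\kappa^2}.
$$
If CPFs $f_\eps$ satisfy $f_\eps=\eps^{1+o(1)}$ on $[t_1,1]$ as $\eps\to0$, then $f_\eps(t_2)\ge\eps^{1/\rpl+o(1)}$. Conversely, there are CPFs with $f_\eps=(1+o(1))\eps$ uniformly on $[t_1,1]$ and $f_\eps\le\eps^{1/\rpl-o(1)}$ uniformly on $[-1,t_2]$.
\end{enumerate}
\end{theorem}

The product construction in (a) is due to \cite{ACPS18}. What is new is its optimality. Consider for example hyperplane queries, where we want $t=0$ and reject $|t|\ge\tau$. Then
$$
\rann=\frac{1-\tau^2}{1+\tau^2},
$$
whereas the lower bound of \cite{ACPS18} gives $(1-\tau)/(1+\tau)$. At $\tau=1/2$ these are $3/5$ and $1/3$. No inequality between two points can close this gap, because $\max\{s,1/s\}$ agrees with a member of $\KK$ at any two given points.

The scope of these results should be kept in mind. They concern data-independent hashing, and are not lower bounds for general data structures. They describe CPFs up to scale and up to subexponential factors. We do not determine the largest multiple of a given function that is a CPF.

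\paragraph{Finite Dimension.}
The bound in (a) also applies to schemes whose collision probability is not a function of the inner product. Let $t_3<t_2$, and suppose that schemes on $\{\pm1\}^d$ meet the two requirements for all pairs, with $P_2\le1/2$ and $\log(1/P_2)=o(d)$. Fix a small $\eta>0$. For a $t$-correlated pair, Hoeffding's inequality gives $\PP[\,|\inner{x,y}/d-t|>\eta\,]\le2e^{-\eta^2d/2}$. So $\hat f\le(1+o(1))P_2$ at $t_1+\eta$ and at $t_4-\eta$, while $\hat f\ge(1-o(1))P_1$ on $[t_3+\eta,t_2-\eta]$. The proof of the lower bound uses only such values. Letting $\eta\to0$ gives $\rho\ge\rann-o(1)$.

\paragraph{Related Inequalities.}
We prove (i) for all profiles. Take the normalized indicators of sets $A,B\subseteq\{\pm1\}^d$ of densities $\mu_A,\mu_B$, and apply Claim~\ref{c:cone} at $s_0=1$. With $\PP_t$ the law of a $t$-correlated pair, this gives
$$
\PP_t[A\times B]\;\PP_{-t}[A\times B]\ \ge\ (\mu_A\mu_B)^{2/(1-t^2)} .
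$$
This special case is a discrete relative of two Gaussian results: the correlation inequality of Chakrabarti and Regev \cite{CR12}, and the reverse hypercontractive inequality for even functions of Nakamura and Tsuji \cite{NT24}.

\medskip

To prove (i), we apply the noise one bit at a time and freeze the intermediate distributions. This reduces the problem to a single bit, where it is solved by the bound $\norm{F}_W\le1$ and the absence of complex zeros. The time-symmetric entropy cost used in the reduction is not new. It underlies the Benamou--Brenier formula for the Schr\"odinger problem \cite{CGP16,GLR17} and Sa\u{g}lam's analysis of conditioned random walks \cite{Sag18}. Time reversal plays a similar role in the proof of the symmetrized Talagrand inequality in \cite{CFM24}.

\subsection{Proofs}

For a nonnegative matrix $M$ indexed by a finite set $V$, and distributions $\mu,\nu$ on $V$, define
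$$
C_M(\mu,\nu)=\min_\pi\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{M(x,y)\sqrt{\mu(x)\nu(y)}},
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. A term with $\pi(x,y)=0$ is zero, and a term with $\pi(x,y)>0=M(x,y)$ is $+\infty$. We write $H$ for entropy and $D$ for relative entropy.

\begin{lemma}\label{l:bit}
For any two distributions $\mu,\nu$ on $\{\pm1\}$, the function $t\mapsto C_{N_t}(\mu,\nu)$ belongs to $\KK$.
\end{lemma}
\begin{proof}
Fix integers $m\ge1$ and $0\le k,l\le m$. Let $A$ and $B$ be the sets of points of $\{\pm1\}^m$ with exactly $k$ and exactly $l$ ones, respectively. Consider the profile
$$
F_m(t)=\frac{\inner{1_A,N_t^{\otimes m}1_B}}{\sqrt{|A||B|}} .
$$
It is a polynomial, and by Claim~\ref{c:profile} we have $|F_m|\le1$ on the complex disc $|t|<1$.

We show that $F_m$ has no zeros in this disc. The diagonal entries of $N_t$ are $1/(1+s)$ and the other two are $s/(1+s)$. If $x\in A$ and $y\in B$ have $j$ ones in common, their Hamming distance is $k+l-2j$. Summing first over $y$, we get
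$$
F_m=\sqrt{\frac{|A|}{|B|}}\;\frac{s^k}{(1+s)^m}\;
e_l\bigl(\underbrace{1/s,\dots,1/s}_{k},\underbrace{s,\dots,s}_{m-k}\bigr),
$$
where $e_l$ is the elementary symmetric polynomial of degree $l$. For $|t|<1$, both $s$ and $1/s$ have positive real part. If $z_1,\dots,z_m$ have positive real parts, then $\prod_i(\zeta+z_i)$ has all its zeros in $\mathrm{Re}\,\zeta<0$. By the Gauss--Lucas theorem, so do its derivatives of order at most $m$. The derivative of order $m-l$ at $\zeta=0$ is $(m-l)!\,e_l(z)$. Hence $e_l(z)\ne0$.

It follows that $-\log|F_m|$ is a nonnegative harmonic function on the disc. By Herglotz's theorem \cite{Dur70}, it is the Poisson integral of a finite nonnegative measure on the circle. For real $t$, the Poisson kernel is
$$
\frac{1-t^2}{1-2t\cos\theta+t^2}=\frac{s}{s^2\cos^2(\theta/2)+\sin^2(\theta/2)} .
$$
It lies in $\KK$, since $v/(v\cos^2(\theta/2)+\sin^2(\theta/2))$ is concave in $v>0$. Therefore $-\log F_m\in\KK$.

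Now fix $t\in(-1,1)$, and let $m\to\infty$ with $k/m\to\mu(1)$ and $l/m\to\nu(1)$. Group the pairs in $A\times B$ by the empirical distribution $\pi$ of $(x_i,y_i)$. This distribution is determined by $j$, which ranges over the integers from $\max\{0,k+l-m\}$ to $\min\{k,l\}$. So there are at most $m+1$ groups, and the set of possible $\pi$ converges, in Hausdorff distance, to the set of couplings of $\mu$ and $\nu$. By Stirling's formula, a group has $e^{mH(\pi)+O(\log m)}$ pairs, $|A|=e^{mH(\mu)+o(m)}$ and $|B|=e^{mH(\nu)+o(m)}$. Each pair in the group has weight $\exp(m\,\EE_\pi\log N_t)$. By continuity in $\pi$,
$$
-\frac1m\log F_m(t)\ \longrightarrow\ \min_\pi\Bigl\{\frac{H(\mu)+H(\nu)}2-H(\pi)-\EE_\pi\log N_t\Bigr\}=C_{N_t}(\mu,\nu).
$$
The lemma follows because $\KK$ is closed under finite pointwise limits. \qed
\end{proof}

\begin{lemma}\label{l:chain}
Let $M_1,\dots,M_d$ be nonnegative matrices indexed by $V$, and let $a,b$ be nonnegative unit vectors with $Z=\inner{a,M_1\cdots M_d\,b}>0$. Then
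\begin{equation}\label{eq:chain}
-\log Z=\min_{\mu_0,\dots,\mu_d}\Bigl\{\tfrac12D(\mu_0\|a^2)+\sum_{i=1}^dC_{M_i}(\mu_{i-1},\mu_i)+\tfrac12D(\mu_d\|b^2)\Bigr\},
\end{equation}
where the $\mu_i$ range over distributions on $V$, and $a^2,b^2$ are entrywise squares.
\end{lemma}
\begin{proof}
Give a path $z=(z_0,\dots,z_d)$ the weight $w(z)=a(z_0)\,b(z_d)\prod_iM_i(z_{i-1},z_i)$, so that the total weight is $Z$. Every distribution $Q$ on paths satisfies
$$
\EE_Q\log(Q/w)=D(Q\|w/Z)-\log Z\ge-\log Z,
$$
with equality for $Q=w/Z$. This minimizer is a Markov chain, so we may restrict $Q$ to Markov chains. Such a chain is specified by its marginals $\mu_0,\dots,\mu_d$ and by arbitrary couplings $\pi_i$ of $\mu_{i-1}$ and $\mu_i$. On its support,
$$
Q(z)=\sqrt{\mu_0(z_0)\,\mu_d(z_d)}\;\prod_{i=1}^d\frac{\pi_i(z_{i-1},z_i)}{\sqrt{\mu_{i-1}(z_{i-1})\,\mu_i(z_i)}} .
$$
Substitute this into $\EE_Q\log(Q/w)$ and minimize over each $\pi_i$ separately. \qed
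\end{proof}

\begin{lemma}\label{l:lower}
If $f\not\equiv0$ is a profile or a CPF for the cube, then $f>0$ on $(-1,1)$ and $\log(1/f)\in\KK$.
\end{lemma}
\begin{proof}
First let $f$ be a profile as in \eqref{eq:profile}, and let $-1<t<1$. On $V=\Omega\times\{\pm1\}^d$ we have $I_\Omega\otimes N_t^{\otimes d}=M_1\cdots M_d$, where $M_i$ applies $N_t$ to the $i$-th bit. The matrix $M_i$ is block diagonal. Its blocks are indexed by the pairs $e$ of points that differ only in that bit, and each block is the entrywise positive matrix $N_t$. Hence $C_{M_i}(\mu,\nu)$ is finite exactly when $\mu(e)=\nu(e)$ for all such $e$. In that case
$$
C_{M_i}(\mu,\nu)=\sum_{e:\,\mu(e)>0}\mu(e)\;C_{N_t}\bigl(\mu(\cdot\mid e),\,\nu(\cdot\mid e)\bigr),
$$
which belongs to $\KK$ by Lemma~\ref{l:bit}.

The set of sequences $(\mu_0,\dots,\mu_d)$ that make the expression in \eqref{eq:chain} finite is therefore independent of $t$. For each such sequence, the two relative entropies are constants, and they are nonnegative because $a^2$ and $b^2$ are distributions. So the whole expression belongs to $\KK$. By Lemma~\ref{l:chain}, $\log(1/f)$ is an infimum of members of $\KK$, and thus lies in $\KK$.

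Now let $f$ be a CPF. By continuity, $f(t_0)>0$ for some $t_0\in(-1,1)$. By Claim~\ref{c:profile}, $f$ is a pointwise limit of profiles $F_d$. For large $d$ the functions $\log(1/F_d)$ lie in $\KK$ and stay bounded at $t_0$. By \eqref{eq:two} they stay bounded at each point of $(-1,1)$. Their limit $\log(1/f)$ is thus finite and belongs to $\KK$. \qed
\end{proof}

This proves part (i) of Theorem~\ref{thm:main}. Since $\KK$ is a closed cone, it also shows that every collision exponent lies in $\KK$. Part (ii) follows from the next lemma by letting $I$ grow and $\eta$ shrink slowly enough with $L$.

\begin{lemma}\label{l:upper}
Let $\psi\in\KK$, let $I\subset(-1,1)$ be compact, and let $\eta>0$. For every large enough $L$ there is a CPF $f$ for the sphere with $|L^{-1}\log(1/f)-\psi|\le3\eta$ on $I$.
\end{lemma}
\begin{proof}
By Claim~\ref{c:cone} and compactness, there are functions $\ell_j(s)=\alpha_js+\beta_j/s$ for $1\le j\le m$, with $\alpha_j,\beta_j\ge0$, whose minimum is within $\eta$ of $\psi$ on $I$. Choose $\lambda$ so close to $1$ that $|\ell_j(s_\lambda)-\ell_j(s)|\le\eta$ on $I$ for all $j$. By Claim~\ref{c:exp},
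$$
f=\frac{c_\lambda}{m}\sum_{j=1}^me^{-L\,\ell_j(s_\lambda)}
$$
is a CPF. The function $L^{-1}\log(1/f)$ differs from $\min_j\ell_j(s_\lambda)$ by at most $L^{-1}\log(m/c_\lambda)$, which is at most $\eta$ for large $L$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:opt}]
(a) Let $\ell(s)=(s+s_1s_4/s)/(s_1+s_4)$. This function is strictly convex, equals $1$ at $s_1$ and $s_4$, and is smallest at $\sqrt{s_1s_4}$. If $f$ meets the requirements, then $\log(1/f)\ge\log(1/P_2)\,\ell$ at $s_1$ and $s_4$. After multiplication by $s$, the left side is concave in $s^2$ and the right side is affine in $s^2$. The inequality therefore holds on all of $[s_1,s_4]$. Evaluating it at $s_2$ and $s_3$ gives $\rho\ge\rann$.

For the converse take $f=c_\lambda e^{-L\,\ell(s_\lambda)}$. By the proof of Claim~\ref{c:exp}, this is the product of an increasing and a decreasing CPF. For $\lambda$ close to $1$ it is unimodal with its peak in $(t_4,t_1)$, and we can take $P_1=\min\{f(t_2),f(t_3)\}$ and $P_2=\max\{f(t_1),f(t_4)\}$. Letting $L\to\infty$ and then $\lambda\to1$ gives $\rho\to\rann$.

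(b) Let $\psi_\eps=\log(1/f_\eps)/\log(1/\eps)\in\KK$, and take $0<s_0<s_1$. By concavity,
$$
s_2\psi_\eps(s_2)\le s_1\psi_\eps(s_1)+\frac{s_2^2-s_1^2}{s_1^2-s_0^2}\,\bigl(s_1\psi_\eps(s_1)-s_0\psi_\eps(s_0)\bigr).
$$
Both $\psi_\eps(s_0)$ and $\psi_\eps(s_1)$ tend to $1$, so the right side tends to $s_1+(s_2^2-s_1^2)/(s_0+s_1)$. Letting $s_0\to s_1$, we obtain
$$
\limsup_{\eps\to0}\psi_\eps(s_2)\le\frac{s_1^2+s_2^2}{2s_1s_2}=\frac1{\rpl}.
$$

For the converse fix $\lambda$, and put $u=\log s_\lambda(t)$. Let $u_0<u_1<u_2$ be the values of $u$ at $t=1,t_1,t_2$. Fix $0<\eta<u_2-u_1$, let $J=[u_0-\eta,u_1+\eta]$, and define
$$
f(t)=\frac{c_\lambda}{|J|}\int_Je^{-L\cosh(u-\xi)}\,d\xi,\qquad
\eps=\frac{c_\lambda}{|J|}\int_\RR e^{-L\cosh\xi}\,d\xi .
$$
The function $f$ is continuous, and it is a mixture of the CPFs of Claim~\ref{c:exp} with $\alpha=Le^{-\xi}/2$ and $\beta=Le^{\xi}/2$. So it is a CPF. As $L\to\infty$, the number $\eps=e^{-L+o(L)}$ passes through all small positive values, and the range $|\xi|\le\eta$ carries a $1-o(1)$ fraction of the integral that defines it. Hence $f=(1-o(1))\eps$ uniformly on $[t_1,1]$. On $[-1,t_2]$ we have $u\ge u_2$, and so
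$$
f\le e^{-L\cosh(u_2-u_1-\eta)}=\eps^{\cosh(u_2-u_1-\eta)+o(1)}.
$$
As $\lambda\to1$ and $\eta\to0$, we have $\cosh(u_2-u_1-\eta)\to\cosh(\log\kappa)=1/\rpl$. Taking these limits slowly enough as $\eps\to0$ completes the proof. \qed
\end{proof}

\appendix

\section{Euclidean and $\ell_p$ Spaces}
\label{s:lp}

Fix $1\le p\le2$. A continuous $f:[0,\infty)\to[0,1]$ is a \emph{CPF for $\ell_p$} if $f(\norm{x-y}_p)$ is a collision kernel on every finite subset of $\ell_p$. The distance $r$ now takes the place of the inner product, with $r=0$ corresponding to $t=1$ and $r\to\infty$ to $t\to-1$.

\begin{theorem}
With $s=r^p$, every nonzero CPF for $\ell_p$ satisfies $\log(1/f)\in\KK$, and the set of collision exponents for $\ell_p$ is exactly $\KK$. Both parts of Theorem~\ref{thm:opt} hold for increasing distance thresholds $r_i>0$, with $s_i=r_i^p$.
\end{theorem}
\begin{proof}
Let $f\not\equiv0$ be a CPF for $\ell_p$. Scale the cube of dimension $n^2$ so that each differing coordinate contributes $1/n$ to $\norm{x-y}_p^p$, and let $F_n$ be the profile of the resulting scheme. Fix $\sigma>0$ and choose $t$ with $s(t)=\sigma/n$. The number of coordinates in which a $t$-correlated pair differs is binomial with parameters $n^2$ and $\sigma/(n+\sigma)$. So $\norm{x-y}_p^p\to\sigma$ in probability, and $F_n(t)\to f(\sigma^{1/p})$. The cone $\KK$ is invariant under rescaling of the variable, so for large $n$ the function $\log(1/F_n)$ lies in $\KK$ as a function of $\sigma$. As at the end of Lemma~\ref{l:lower}, its limit is finite and lies in $\KK$. All the lower bounds follow from this.

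For the constructions we use Schoenberg's theorem \cite{Sch38} that $\exp(-\delta\norm{x-y}_p^p)$ is a positive semidefinite kernel for every $\delta>0$. On a finite set it is thus the Gram matrix of unit vectors. Apply Claim~\ref{c:exp} to these vectors with $\lambda=e^{-\delta^2}$, and put
$$
\tilde s_\delta(r)=\frac2\delta\,s_\lambda\bigl(e^{-\delta r^p}\bigr)=\frac2\delta\tanh\frac{\delta(r^p+\delta)}2 .
$$
Then $c_\lambda\exp(-\alpha\tilde s_\delta-\beta/\tilde s_\delta)$ is a CPF for $\ell_p$ for all $\alpha,\beta\ge0$. The function $\tilde s_\delta$ is continuous and strictly increasing in the distance. It takes values in a compact subinterval of $(0,\infty)$, and it tends to $s=r^p$ locally uniformly as $\delta\to0$. These are the only properties of $s_\lambda$ used in Lemma~\ref{l:upper} and in the proof of Theorem~\ref{thm:opt}, so those constructions apply with $\tilde s_\delta$ in its place. \qed
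\end{proof}

For example, in Euclidean space, a CPF that is flat up to distance $r$ and small beyond $cr$ has optimal exponent $\rho=2c^2/(c^4+1)$, compared with $1/c^2$ when flatness is not required. In $\ell_1$ the two values are $2c/(c^2+1)$ and $1/c$.

\end{document}
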